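# Disintegration of Capacities and the Description of All Least Favorable Pairs in Huber-Strassen Theory on Polish Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe all least favorable pairs for two 2-monotone measures on a Polish space, under the original continuity assumptions of Huber and Strassen. The main tool is a disintegration theorem: the conditional measures of the finite theory converge to capacities at almost every level of the likelihood ratio. A least favorable pair is then the same thing as a measurable choice, at each level, of one probability measure lying between the two limits. If one hypothesis is a Euclidean Prokhorov neighborhood of a density on a compact set, all such pairs agree outside countably many levels. We also characterize the extreme points of the core of an arbitrary 2-monotone measure by finite chains of sets. For continuous measures on countably generated spaces, they are total variation limits of measures generated by chains, but they need not themselves be generated by chains.

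**Keywords.** 2-monotone capacities, least favorable pairs, Huber-Strassen theory, disintegration, canonical sequences, extreme points.

## 1 Introduction

Huber and Strassen [16] proved that testing between two 2-alternating capacities on a Polish space reduces to testing between two probability measures, called a least favorable pair. Their theorem provides one such pair and leaves open what the others are. Constructions for special models were given by Rieder [26], Österreicher [25] and Bednarski [5]; see [4] for a survey.

For finite spaces, Bronevich [8] found a complete answer. The likelihood ratio cuts the space into layers. Canonical sequences of monotone measures [7] give two conditional measures on each layer, and the least favorable pairs are obtained by choosing a probability measure between them on every layer. A parallel theory exists for pairs of polymatroids [24]. The paper [8] ends with the suggestion that canonical sequences along general chains might describe least favorable pairs in the general case.

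The closest results we know on infinite spaces concern particular belief measures. Frank and Niles-Weed [14] give complementary slackness conditions for ∞-Wasserstein balls, and Chan [10] studies closest pairs associated with a measurable bipartite relation. These models have an underlying probability measure that can be disintegrated. A general capacity has none, and its core need not be dominated. Moreover, the layers are usually null, so the finite formulas become 0/0.

In Section 3 we solve the problem for all capacities satisfying the assumptions of [16]. Theorem 1 constructs conditional capacities on null layers as explicit limits. Theorem 2 uses them to describe all least favorable pairs, and Example 2 shows that such a description can fail without the continuity assumptions. Theorem 3 shows that, for a Euclidean Prokhorov neighborhood of a density on a compact set, non-uniqueness is confined to layers of positive probability. Uniqueness for a penalized transport model is proved in [18].

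Section 4 asks how much can be read from finite chains. Theorem 4 gives the largest probability that a least favorable pair can assign to a closed set. The same argument determines what becomes of the theorem of Shapley [27] and Edmonds [13], by which the extreme points of a finite core are the measures generated by chains. The infinite versions known to us [11,21,22,23] construct such measures and recover the capacity or its core from them, by taking envelopes or closed convex hulls. Theorem 5 characterizes the extreme points themselves, on any measurable space. Example 3 shows that the literal extension of the finite theorem is false.

## 2 Technical preliminaries

Unless stated otherwise, $X$ is a Polish space and $\mathfrak A$ is its Borel σ-algebra. Let $M_{pr}$ be the set of countably additive probability measures, with the weak topology. We write $P(f)=\int f\,dP$.

A *monotone measure* is a monotone function $\mu:\mathfrak A\to[0,1]$ with $\mu(\varnothing)=0$ and $\mu(X)=1$. Its dual $\mu^d(A)=1-\mu(A^c)$ is denoted by $v$, with the same indices as $\mu$. The measure $\mu$ is *2-monotone* if $v$ is *2-alternating*, or submodular:
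$$v(A\cup B)+v(A\cap B)\le v(A)+v(B).$$
We put $core(\mu)=\{P\in M_{pr}\mid P\ge\mu\}=\{P\in M_{pr}\mid P\le v\}$. The *vacuous* measure vanishes on all $A\ne X$, and its core is $M_{pr}$.

We call a 2-monotone measure *regular* if it satisfies the assumptions of [16]:

1) $v(A_n)\uparrow v(A)$ for Borel sets $A_n\uparrow A$;

2) $v(F_n)\downarrow v(F)$ for closed sets $F_n\downarrow F$.

Let $\hat v(f)$ be the Choquet integral of a bounded measurable function. For 2-alternating $v$ it is monotone, sublinear and additive on comonotone functions [12]. It also satisfies
$$\hat v(f+c)=\hat v(f)+c,\qquad \hat v(f\vee g)+\hat v(f\wedge g)\le \hat v(f)+\hat v(g).\tag{1}$$

A *kernel* is a Borel map $t\mapsto\kappa_t$ from $[0,1]$ to $M_{pr}$. We use three standard facts.

**(F1)** If $\mu$ is regular, then for each $\varepsilon>0$ there is a compact $K$ with $v(K^c)\le\varepsilon$ [16]. If also $P(f)\le\hat v(f)$ for all $f\in C_b(X)$, then $P\le v$. This follows for closed sets from 2), and for Borel sets from the inner regularity of $P$.

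**(F2)** Let $\ell$ be a positive linear functional on $C_b(X)$ with $\ell(1)=1$. Suppose that for each $\varepsilon>0$ there is a compact $K$ such that $|\ell(f)|\le\varepsilon\|f\|$ whenever $f$ vanishes on $K$. Then $\ell$ is represented by an element of $M_{pr}$ [6, Section 7.10].

**(F3)** Let $Y$ be Polish and let $G\subseteq[0,1]\times Y$ be Borel. The projection of $G$ to $[0,1]$ is universally measurable. For any finite measure on $[0,1]$, there is a Borel map $y$ with $(t,y(t))\in G$ for almost every $t$ in that projection (Jankov-von Neumann, see [17]).

For hypotheses $\mu_0,\mu_1$ and $s\in[0,1]$, put
$$q(s)=\inf_A\{(1-s)v_0(A)+s\,v_1(A^c)\}.$$
Define $q_{P_0,P_1}$ in the same way for probability measures. As in [8], a pair $(P_0,P_1)\in core(\mu_0)\times core(\mu_1)$ is *least favorable* if $q_{P_0,P_1}=q$.

We use the Huber-Strassen theorem [16, Theorem 4.1] with the likelihood ratio $\pi$ replaced by $\tau=1/(1+\pi)$. It states that for regular $\mu_0,\mu_1$ there are $Q_i\in core(\mu_i)$ and a Borel version $\tau:X\to[0,1]$ of $dQ_0/d(Q_0+Q_1)$ such that the sets $B_s=\{\tau<s\}$ satisfy
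$$Q_0(B_s)=v_0(B_s),\qquad Q_1(B_s^c)=v_1(B_s^c)\qquad(s\in\mathbb R).\tag{2}$$
Let $\nu_i$ be the law of $\tau$ under $Q_i$, and put $\nu=\nu_0+\nu_1$. Then $d\nu_0=t\,d\nu$ and $d\nu_1=(1-t)\,d\nu$.

## 3 Huber-Strassen theory, general case

We first express least favorable pairs through kernels. This step uses only the conclusion of the Huber-Strassen theorem.

**Lemma 1.** *A pair $(P_0,P_1)\in core(\mu_0)\times core(\mu_1)$ is least favorable iff there is a kernel such that*
$$P_0=\int t\,\kappa_t\,d\nu(t),\qquad P_1=\int(1-t)\,\kappa_t\,d\nu(t).\tag{3}$$
*Every such kernel satisfies $\kappa_t(\tau=t)=1$ for $\nu$-almost all $t$. It is therefore the conditional distribution of $P_0+P_1$ given $\tau$, and is unique up to a $\nu$-null set.*

**Proof.** Put
$$r(s)=\int\min\{(1-s)t,\ s(1-t)\}\,d\nu(t)=s-\int(s-t)^+d\nu(t).$$
By (2), $r(s)=(1-s)v_0(B_s)+s\,v_1(B_s^c)$. Hence $q_{P_0,P_1}\le q\le r$.

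If (3) holds, then for every $A$
$$(1-s)P_0(A)+sP_1(A^c)=\int\big[(1-s)t\,\kappa_t(A)+s(1-t)\kappa_t(A^c)\big]d\nu(t)\ge r(s).$$
So the pair is least favorable. Since $(Q_0,Q_1)$ has the form (3), we also get $q=r$.

For $A=B_s$, the left side is at most $r(s)$, because $P_i\le v_i$. Equality forces $\kappa_t(B_s)=1$ for almost all $t<s$, and $\kappa_t(B_s)=0$ for almost all $t>s$. Taking all rational $s$ gives $\kappa_t(\tau=t)=1$ almost everywhere.

Conversely, let the pair be least favorable. Put $y=dP_0/d(P_0+P_1)$, and let $\nu'$ be the image of $P_0+P_1$ under $y$. Then $q_{P_0,P_1}(s)=s-\int(s-t)^+d\nu'(t)$. This equals $r(s)$, and both $\nu'$ and $\nu$ have mass 2, so $\nu'=\nu$. Disintegrating $P_0+P_1$ with respect to $y$ gives (3). ∎

It remains to decide which kernels produce elements of the two cores. We show that this can be decided separately at each level $t$.

Consider one regular measure $\mu$ and any Borel function $\tau:X\to[0,1]$. Let $\Gamma$ be either the chain of all sets $\{\tau<s\}$ or the chain of all sets $\{\tau\ge s\}$. Assume that
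$$\Phi(\Gamma)=\{P\in core(\mu)\mid P=v\text{ on }\Gamma\}$$
is nonempty. All its elements give $\tau$ the same law, which we denote by $\sigma$.

For $I=[a,b)$, put $D_I=\{\tau\in I\}$. Put $E_I=\{\tau<a\}$ for the first chain and $E_I=\{\tau\ge b\}$ for the second. Define
$$w_I(A)=v\big(E_I\cup(A\cap D_I)\big)-v(E_I).$$
Then $w_I(X)=\sigma(I)$. If $\sigma(I)>0$, then $v_I=w_I/\sigma(I)$ is a 2-alternating monotone measure. This is the conditional measure used in [8]; compare also the updating rules in [15].

Divide $[0,2)$ into $2^n$ equal half-open intervals, and let $I_n(t)$ be the one containing $t$.

**Theorem 1 (disintegration).** *Let $\mu$ be regular and $\Phi(\Gamma)\neq\varnothing$. There are a Borel set $\Theta$ with $\sigma(\Theta)=1$ and regular 2-monotone measures $\mu_t$, $t\in\Theta$, with the following properties.*

*1) For all $t\in\Theta$ and all $f\in C_b(X)$,*
$$\hat v_t(f)=\lim_{n\to\infty}\hat v_{I_n(t)}(f).$$
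*Each $core(\mu_t)$ is compact, and $\{(t,\kappa)\mid t\in\Theta,\ \kappa\in core(\mu_t)\}$ is Borel.*

*2) If a kernel satisfies $\kappa_t\in core(\mu_t)$ for $\sigma$-almost all $t$, then $\int\kappa_t\,d\sigma\in core(\mu)$.*

*3) $\Phi(\Gamma)$ consists exactly of the integrals in 2) for which $\kappa_t(\tau=t)=1$ almost everywhere.*

*4) For every Borel set $A$,*
$$\sup_{P\in\Phi(\Gamma)}P(A)=\int v_t(A\cap\{\tau=t\})\,d\sigma(t).$$

**Proof.** *Step 1: a supermartingale.* Let $I'$ and $I''$ be the halves of $I$, labeled so that $E_{I'}=E_I$ and $E_{I''}=E_I\cup D_{I'}$. Consider $U=E_I\cup(A\cap D_I)$ and $V=E_{I''}$. Then
$$U\cap V=E_{I'}\cup(A\cap D_{I'}),\qquad U\cup V=E_{I''}\cup(A\cap D_{I''}).$$
Submodularity gives $w_{I'}(A)+w_{I''}(A)\le w_I(A)$.

Apply this inequality to the level sets of a bounded Borel function $f$. It follows that $t\mapsto\hat v_{I_n(t)}(f)$ is a bounded supermartingale under $\sigma$, with initial value $\hat v(f)$. It converges outside a null set that depends on $f$.

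*Step 2: a common null set.* By (F1), choose increasing compact sets $K_j$ with $v(K_j^c)\le4^{-j}$. The maximal inequality for nonnegative supermartingales gives
$$\sigma\{t\mid \sup_n v_{I_n(t)}(K_j^c)>2^{-j}\}\le2^{-j}.$$
By the Borel-Cantelli lemma, almost every $t$ satisfies
$$\sup_n v_{I_n(t)}(K_j^c)\le2^{-j}\quad\text{for all large }j.\tag{4}$$

Take a countable dense subset of each $C(K_j)$, and extend its elements to $X$ without increasing their norms. Call the resulting countable family $\mathcal G\subset C_b(X)$. Let $\Theta$ be the set of $t$ for which all $\sigma(I_n(t))$ are positive, (4) holds, and $\hat v_{I_n(t)}(g)$ converges for every $g\in\mathcal G$. This is a Borel set of full measure.

Fix $t\in\Theta$, $f\in C_b(X)$, $\varepsilon\in(0,1)$ and a large $j$. There is $g\in\mathcal G$ with $|f-g|\le\varepsilon$ on $K_j$ and $\|g\|\le\|f\|+1$. For all $n$,
$$|\hat v_{I_n(t)}(f)-\hat v_{I_n(t)}(g)|\le\hat v_{I_n(t)}(|f-g|)\le\varepsilon+(2\|f\|+1)2^{-j}.\tag{5}$$
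Hence $L_t(f)=\lim_n\hat v_{I_n(t)}(f)$ exists for all $f\in C_b(X)$. The functional $L_t$ is monotone, sublinear and comonotone additive, and it satisfies (1).

*Step 3: the limit is a regular capacity.* By (4) and (F2), every linear functional dominated by $L_t$ is a probability measure. Let $\mathcal C_t$ be the set of these measures. It is compact by the Banach-Alaoglu theorem, and $L_t(f)=\max_{\kappa\in\mathcal C_t}\kappa(f)$ by the Hahn-Banach theorem. Define
$$v_t(A)=\sup_{\kappa\in\mathcal C_t}\kappa(A).$$

This set function is continuous from below. If bounded upper semicontinuous functions $\varphi_m$ decrease to a bounded $\varphi$, compactness gives $\max_{\mathcal C_t}\kappa(\varphi_m)\downarrow\max_{\mathcal C_t}\kappa(\varphi)$. Thus $v_t$ is continuous from above on closed sets. Also, $L_t(f_m)\downarrow v_t(F)$ whenever $F$ is closed and $f_m\in C_b(X)$ decrease to $1_F$. By (1), $v_t$ is therefore submodular on closed sets.

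Now take Borel sets $A,B$ and $\kappa,\kappa'\in\mathcal C_t$. Choose closed $F\subseteq A$ and $G\subseteq B$ such that $A\setminus F$ and $B\setminus G$ have $(\kappa+\kappa')$-measure below $\varepsilon$. Then
$$\kappa(A\cup B)+\kappa'(A\cap B)\le v_t(F\cup G)+v_t(F\cap G)+4\varepsilon\le v_t(A)+v_t(B)+4\varepsilon.$$
So $v_t$ is submodular on $\mathfrak A$, and its dual $\mu_t$ is regular.

Clearly $L_t\le\hat v_t$ on $C_b(X)$. For the reverse inequality, we may assume $0\le f\le1$. Write $f$ as the sum of the comonotone functions $f_k=\min\{(f-\frac{k-1}m)^+,\frac1m\}$, $k=1,\dots,m$. Then
$$L_t(f)=\sum_kL_t(f_k)\ge\frac1m\sum_kv_t(f\ge k/m)\longrightarrow\hat v_t(f).$$
Hence $L_t=\hat v_t$ on $C_b(X)$, and $core(\mu_t)=\mathcal C_t$. By (4) and (5),
$$\kappa\in core(\mu_t)\iff\kappa\Big(\bigcup_jK_j\Big)=1\ \text{ and }\ \kappa(g)\le L_t(g)\text{ for all }g\in\mathcal G.\tag{6}$$
This is a Borel condition, which proves 1).

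*Step 4: proof of 2) and 3).* Let $P=\int\kappa_t\,d\sigma$ be as in 2). By Step 1 and dominated convergence,
$$P(f)\le\int L_t(f)\,d\sigma(t)\le\hat v(f)\qquad(f\in C_b(X)).$$
So $P\in core(\mu)$ by (F1). If also $\kappa_t(\tau=t)=1$ almost everywhere, then $\tau$ has law $\sigma$ under $P$, and $P\in\Phi(\Gamma)$.

Conversely, let $P\in\Phi(\Gamma)$, and let $\kappa_t$ be its conditional distribution given $\tau=t$. Since $P\le v$ and $P(E_I)=v(E_I)$, we have $P(A\cap D_I)\le w_I(A)$. Therefore
$$\frac1{\sigma(I_n(t))}\int_{I_n(t)}\kappa_s(g)\,d\sigma(s)\le\hat v_{I_n(t)}(g).$$
By martingale convergence, $\kappa_t(g)\le L_t(g)$ for all $g\in\mathcal G$ and almost all $t$. Since $P(\bigcup_jK_j)=1$, condition (6) holds almost everywhere.

*Step 5: proof of 4).* The inequality "$\le$" follows from 3). For almost every $t$, statement 3) also provides some $\kappa^0\in core(\mu_t)$ carried by $F=\{\tau=t\}$. Given any $\kappa\in core(\mu_t)$, put $\lambda=\kappa^0+\kappa|_F$ and
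$$u(B)=\inf_{C\in\mathfrak A}\,[v_t(C)+\lambda(B\setminus C)].$$
The expression in brackets is jointly submodular in $(B,C)$, so $u$ is submodular. It is also monotone, and
$$\max\{\kappa^0,\kappa|_F\}\le u\le\min\{v_t,\lambda\}.$$
In particular, $u(X)=1$.

The Hahn-Banach theorem, applied to $\hat u$, gives a finitely additive probability $\kappa'\le u$ with $\kappa'(A)=u(A)$. Since $\kappa'\le\lambda$, it is countably additive and carried by $F$. Moreover, $\kappa'(A)\ge\kappa(A\cap F)$. Taking the supremum over $\kappa$, we obtain
$$\sup\{\kappa'(A)\mid\kappa'\in core(\mu_t),\ \kappa'(F)=1\}=v_t(A\cap F).$$
By (F3), this function of $t$ is universally measurable, and some kernel attains it up to $\varepsilon$ almost everywhere. Integrating this kernel and using 3) proves "$\ge$". ∎

We return to the testing problem. By (2), Theorem 1 applies to $\mu_0$ with the chain $\{B_s\}$ and $\sigma=\nu_0$. It applies to $\mu_1$ with the chain $\{B_s^c\}$ and $\sigma=\nu_1$. Denote the resulting measures by $\mu_{0,t}$ and $\mu_{1,t}$. Explicitly, with $[a,b)=I_n(t)$, the measures $\mu_{0,t}^d$ and $\mu_{1,t}$ are the limits of
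$$A\mapsto\frac{\mu_0^d((A\cap B_b)\cup B_a)-\mu_0^d(B_a)}{\mu_0^d(B_b)-\mu_0^d(B_a)},\qquad
A\mapsto\frac{\mu_1((A\cap B_b)\cup B_a)-\mu_1(B_a)}{\mu_1(B_b)-\mu_1(B_a)},$$
in the sense of Choquet integrals of bounded continuous functions.

Since $\nu_0(\{0\})=\nu_1(\{1\})=0$, we may remove $0$ from the first set $\Theta$ and $1$ from the second. Outside the respective set $\Theta$, let $\mu_{i,t}$ be vacuous. Put
$$S_t=\{\kappa\in M_{pr}\mid \mu_{1,t}\le\kappa\le\mu_{0,t}^d\}=core(\mu_{0,t})\cap core(\mu_{1,t}).$$

**Theorem 2 (all least favorable pairs).** *Let $\mu_0,\mu_1$ be regular 2-monotone measures on a Polish space.*

*1) Formula (3) is a bijection between the least favorable pairs and the kernels satisfying $\kappa_t\in S_t$ for $\nu$-almost all $t$, where kernels that agree almost everywhere are identified.*

*2) For $\nu$-almost all $t$, the set $S_t$ is nonempty, convex and compact, and all its elements are carried by $\{\tau=t\}$.*

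**Proof.** The measures $\nu_0,\nu_1,\nu$ are equivalent on $(0,1)$. With our convention at the endpoints, the condition $\kappa_t\in core(\mu_{i,t})$ holds $\nu_i$-almost everywhere iff it holds $\nu$-almost everywhere.

Let $(P_0,P_1)$ be least favorable, with the kernel of Lemma 1. Then $\tau$ has law $\nu_i$ under $P_i$, so $P_i$ agrees with $v_i$ on the corresponding chain. Also, $\kappa_t$ is the conditional distribution of $P_i$ given $\tau=t$. Statement 3) of Theorem 1 and the uniqueness of conditional distributions give $\kappa_t\in S_t$ almost everywhere.

Conversely, let $\kappa_t\in S_t$ almost everywhere. By statement 2) of Theorem 1, the measures (3) belong to the respective cores. By Lemma 1, they form a least favorable pair and determine the kernel. This proves 1).

For almost all $t$, the set $S_t$ is the intersection of two closed convex sets, at least one of them compact. It is nonempty because it contains the value of the kernel of $(Q_0,Q_1)$.

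Suppose that the Borel set $\{(t,\kappa)\mid\kappa\in S_t,\ \kappa(\tau=t)<1\}$ had a projection of positive measure. Select from it by (F3), and use the kernel of $(Q_0,Q_1)$ elsewhere. By 1), the resulting kernel gives a least favorable pair. This contradicts the last assertion of Lemma 1. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, the family $(S_t)$ depends only on $\mu_0,\mu_1$, up to a $\nu$-null set. The least favorable pair is unique iff almost every $S_t$ is a singleton. A pair is extreme among the least favorable pairs iff $\kappa_t$ is extreme in $S_t$ for almost all $t$.*

**Proof.** The function $q$ determines $\nu$. By Theorem 2, the least favorable pairs determine the measurable selections of $(S_t)$. By (F3), these selections determine $S_t$ almost everywhere. This gives the first two statements.

If $\kappa_t$ is not extreme on a set of positive measure, use (F3) to select there distinct $\kappa_t',\kappa_t''\in S_t$ with midpoint $\kappa_t$. This splits the pair. Conversely, any splitting of the pair splits its kernel, by uniqueness. ∎

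**Remark 1.** On a finite space, $I_n(t)$ eventually contains only one value of $\tau$. The limits are then attained, and Theorem 2 becomes the description in [8, Corollary 2].

**Example 1.** Let $X=\mathbb R^2$ and $0<\varepsilon<1$. Let $R_0$ and $R_1$ be normal with identity covariance and means $(1,0)$ and $(-1,0)$. Put $v_i(A)=R_i(A+[-\varepsilon,\varepsilon]^2)$.

Moving each mean toward the origin by $\varepsilon$ gives a pair satisfying (2). Here $\tau$ is strictly increasing in the first coordinate, so $\{\tau=t\}$ is a vertical line $x_1=c_t$ and $\nu$ has no atoms. The two coordinates are independent, and the limits in Theorem 1 are
$$\hat v_{i,t}(f)=\mathbb E\max_{|u|\le\varepsilon}f(c_t,\eta+u),\qquad\eta\sim N(0,1).$$
Thus $S_t$ consists of the laws of $(c_t,\eta+u)$, where $u$ is any random variable with $|u|\le\varepsilon$. Every layer is null, yet almost every layer offers an infinite-dimensional choice.

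**Example 2.** Regularity cannot simply be omitted, even when a pair satisfying (2) exists. Let $X=[0,1]^2$, $\tau(t,y)=t$, $d\nu_0=2t\,dt$ and $d\nu_1=2(1-t)\,dt$. Put
$$v_i(A)=\inf_N\ \nu_i\big(\tau(A\setminus([0,1]\times N))\big),$$
where $N$ runs over the countable subsets of $[0,1]$. This is a directed infimum of 2-alternating measures, so it is 2-alternating. The core consists of the measures with first marginal $\nu_i$ and atomless second marginal. The products of $\nu_i$ with Lebesgue measure satisfy (2), so Lemma 1 applies.

Suppose that some family $(S_t)$ with Borel graph described the least favorable pairs through (3). Let $G=\{(t,y)\mid\delta_{(t,y)}\in S_t\}$. For each $c$, the kernel $\delta_{(t,\,t+c\bmod1)}$ gives a least favorable pair. By Fubini's theorem, $G$ has full planar measure. Hence for some fixed $y$, the kernel $\delta_{(t,y)}$ belongs to $S_t$ almost everywhere. But the resulting measures have second marginal $\delta_y$, so they lie outside the cores.

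The freedom in Example 1 disappears when the square is replaced by a disc. Let $A^\varepsilon$ be the union of the closed Euclidean balls of radius $\varepsilon>0$ centered in $A$. The *Prokhorov neighborhood* of a probability measure $R$ on $X\subseteq\mathbb R^d$ is given by
$$v_0(A)=\min\{R(A^\varepsilon)+\alpha,\,1\}\quad(A\ne\varnothing),\qquad 0\le\alpha<1.\tag{7}$$
We assume that either $X$ is compact, or $X=\mathbb R^d$ and $\alpha=0$. In both cases $\mu_0$ is regular.

**Theorem 3.** *Let $\mu_0$ be given by (7) in one of these two cases, with $R$ absolutely continuous. Let $\mu_1$ be any regular measure, and let $N$ be the countable set of atoms of $\nu$. Then all least favorable pairs agree on $\{\tau\notin N\}$. There, $P_0$ is the image of a fixed restriction of $R$ under the map that sends $x$ to the unique minimizer of $\tau$ on $X\cap\{x\}^\varepsilon$.*

**Proof.** For $x\in\mathbb R^d$, let $m(x)$ be the infimum of $\tau$ on $X\cap\{x\}^\varepsilon$. Since $\{m<s\}=B_s^\varepsilon$ is analytic, $m$ is Lebesgue measurable. Put $a=\inf_X\tau$ and $b=\sup\{s\mid v_0(B_s)<1\}$. Then $\nu_0$ is carried by $[a,b]$.

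Let $(P_0,P_1)$ be least favorable. By Strassen's coupling theorem [28], there are $\xi\sim R$ and $\zeta\sim P_0$ such that $G=\{|\xi-\zeta|\le\varepsilon\}$ has probability at least $1-\alpha$. For $a<s<b$, Lemma 1 and (2) give
$$R(m<s)+\alpha=\Pr(G,\ \tau(\zeta)<s)+\Pr(G^c,\ \tau(\zeta)<s).$$
The first event on the right is contained in $\{m(\xi)<s\}$, and the second has probability at most $\alpha$. Hence, almost surely,
$$G\cap\{\tau(\zeta)<s\}=\{m(\xi)<s\},\qquad G^c\subseteq\{\tau(\zeta)<s\}.$$
Take all rational $s\in(a,b)$. The events $\{a<\tau(\zeta)<b\}$ and $\{a<m(\xi)<b\}$ then coincide almost surely. On these events, $\zeta$ minimizes $\tau$ on $X\cap\{\xi\}^\varepsilon$.

Let $D$ be the set of points at which the density of $R$ is positive and $m(x)\in(a,b)\setminus N$. The level sets of $m$ in $D$ are Lebesgue null, because $R(m=t)=\nu_0(\{t\})=0$ for these values of $t$. We show that the minimizer is unique for almost every $x\in D$. The use of density points is in the spirit of [9].

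If $z\ne z'$ are two minimizers for $x$, then $m\le m(x)$ on $\{z,z'\}^\varepsilon$. This union of two balls has density greater than $1/2$ at $x$. Indeed, either $x$ is interior to one ball, or the balls have different tangent half-spaces at $x$.

Suppose that $\{m\le m(x)\}$ has lower density greater than $1/2$ at every point $x$ of a bounded measurable set $E\subseteq D$ with $|E|>0$. Let $\omega_r$ be the volume of a ball of radius $r$, and put
$$\varphi_r(x)=\omega_r^{-1}\,\big|\{y\in E\mid |y-x|<r,\ m(y)\le m(x)\}\big|.$$
The Lebesgue density theorem and Fatou's lemma give $\liminf_{r\to0}\int_E\varphi_r>|E|/2$. On the other hand, ties $m(x)=m(y)$ are null in $E^2$. Symmetry in $x$ and $y$ therefore gives $\int_E\varphi_r\le|E|/2$, a contradiction.

Thus, on $\{\tau\notin N\}$, the measure $P_0$ is the image of $R|_D$ under the minimizer map. Neither $D$ nor this map depends on the pair. Finally, $dP_1=\frac{1-\tau}{\tau}\,dP_0$ on $\{\tau>0\}$, and $P_1(\tau=0)=0$ unless $0\in N$. ∎

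## 4 Characterization of least favorable pairs and extreme points by finite chains

A finite chain $C_1\subseteq\dots\subseteq C_{2m}$ of measurable sets is *alternating for $A$* if
$$A=\bigcup_{k=1}^m(C_{2k}\setminus C_{2k-1}).$$
On a finite space, the next lemma is a form of Edmonds' integrality theorem for polymatroid intersection [13]. The Hahn-Banach step resembles the criterion for extreme doubly stochastic measures in [20].

**Lemma 2.** *On any measurable space, let $\rho_0,\rho_1$ be nonnegative real-valued submodular set functions vanishing at $\varnothing$ and $X$. For every measurable $A$,*
$$\max\{h(A)\mid h\text{ finitely additive},\ -\rho_1\le h\le\rho_0\}=\inf\sum_k\big[\rho_0(C_{2k})+\rho_1(C_{2k-1})\big],$$
*where the infimum is over the chains alternating for $A$.*

**Proof.** The inequality "$\le$" follows from $h(A)=\sum_k[h(C_{2k})-h(C_{2k-1})]$.

On simple functions, $\hat\rho_i(g)=\int_{\mathbb R}\rho_i(g>s)\,ds$ is nonnegative. It is also sublinear, by submodularity [21]. Hence
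$$p(f)=\inf_g\,[\hat\rho_0(g+f)+\hat\rho_1(g)]$$
is finite and sublinear. Choose a linear functional $h\le p$ with $h(1_A)=p(1_A)$. Taking $g=0$ gives $h(B)\le\rho_0(B)$. Taking $f=-1_B$ and $g=1_B$ gives $-h(B)\le\rho_1(B)$.

For a simple $g$, $\theta\in[0,1)$ and $j\in\mathbb Z$, put $U_j=\{g>j+\theta\}$ and $V_j=\{g+1_A>j+\theta\}$. Then
$$U_j\subseteq V_j\subseteq U_{j-1},\qquad V_j\setminus U_j=A\cap(U_{j-1}\setminus U_j).$$
A sufficiently large finite range of indices thus gives a chain alternating for $A$. The integral over $\theta$ of $\sum_j[\rho_0(V_j)+\rho_1(U_j)]$ equals $\hat\rho_0(g+1_A)+\hat\rho_1(g)$. So the infimum over chains is at most $p(1_A)=h(A)$. ∎

**Theorem 4.** *Let $\mu_0,\mu_1$ be regular and let $A$ be closed. For $i=0,1$, the maximum of $P_i(A)$ over all least favorable pairs equals*
$$\int\inf\sum_k\big[\mu_{0,t}^d(C_{2k})-\mu_{1,t}(C_{2k-1})\big]\,d\nu_i(t),$$
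*where the infimum is over the chains alternating for $A$.*

**Proof.** Fix $t$ such that $S_t\ne\varnothing$ and at least one $\mu_{i,t}$ is regular. Almost every $t$ has these properties. The integrand is clearly an upper bound for $\kappa(A)$ on $S_t$.

Take $P\in S_t$, and apply Lemma 2 to $\rho_0=\mu^d_{0,t}-P$ and $\rho_1=P-\mu_{1,t}$. We obtain a finitely additive probability $\kappa=P+h$ that lies between $\mu_{1,t}$ and $\mu_{0,t}^d$ and attains the bound.

By (F1) and (F2), some $\kappa'\in S_t$ has the same integrals as $\kappa$ on $C_b(X)$. Since $A$ is closed, approximating $1_A$ from above by continuous functions gives $\kappa'(A)\ge\kappa(A)$. So the integrand equals $\max_{\kappa\in S_t}\kappa(A)$. Now apply (F3) and Theorem 2. ∎

In the rest of this section, $(X,\mathfrak A)$ is any measurable space and $\mu$ is 2-monotone. Finite chains are assumed to contain $\varnothing$ and $X$. Their *layers* are the differences of consecutive members. The *defect* of a finite chain $\Gamma$ at $P\in core(\mu)$ is
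$$\Delta_P(\Gamma)=\sum_{C\in\Gamma}[v(C)-P(C)].$$
As before, $\Phi(\Gamma)$ is the set of core elements that agree with $v$ on $\Gamma$.

We call $P\in core(\mu)$ a *chain measure* if $P=v$ on some chain that generates $\mathfrak A$. Every chain measure is extreme in the core, since a probability measure is determined by its values on such a chain. On a finite space the converse holds [13,27].

We call $\mu$ *continuous* if $v(A_n)\to0$ whenever $A_n\downarrow\varnothing$. In this case every finitely additive probability below $v$ is countably additive. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

For finite chains $\Gamma=\{C_0\subset\dots\subset C_m\}$ and $\Gamma'$, put
$$\Gamma*\Gamma'=\{(C\cap C_k)\cup C_{k-1}\mid C\in\Gamma',\ 1\le k\le m\}.$$
This chain orders the intersections of layers lexicographically, first by $\Gamma$ and then by $\Gamma'$. It contains $\Gamma$, and the operation $*$ is associative.

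**Lemma 3.** *Let $\mu$ be continuous and let $Q\in\Phi(\Gamma')$. Then there is $Q'\in\Phi(\Gamma*\Gamma')$ with $\|Q'-Q\|\le\Delta_Q(\Gamma)$.*

**Proof.** First let $X$ be finite. Each ordering of $X$ defines a chain measure, which equals $v$ on the initial segments. Apply the finite theorem on each layer of $\Gamma'$. It shows that $Q$ is a convex combination of such measures, for orderings in which all members of $\Gamma'$ are initial segments. Since the defect is affine in $Q$, it suffices to treat one such ordering.

Whenever $x$ immediately precedes $y$ and $y$ lies in an earlier layer of $\Gamma$, exchange them. By submodularity, this transfers some mass $r\ge0$ from $x$ to $y$. The measure moves by $r$, and the defect of $\Gamma$ falls by at least $r$.

The order within each layer of $\Gamma$ never changes. So when no exchange remains, every member of $\Gamma*\Gamma'$ is an initial segment. The total movement is at most $\Delta_Q(\Gamma)$.

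In general, apply this argument on every finite subalgebra containing $\Gamma$ and $\Gamma'$, and take a setwise cluster point along the directed family of subalgebras. The limit is finitely additive and satisfies all the required relations. It is countably additive because $\mu$ is continuous. ∎

**Theorem 5 (extreme points).** *Let $\mu$ be a 2-monotone measure on a measurable space, and let $P\in core(\mu)$.*

*1) $P$ is extreme iff for every $A\in\mathfrak A$ and $\varepsilon>0$ there is a finite chain $\Gamma$ such that $A$ is a union of its layers and $\Delta_P(\Gamma)<\varepsilon$.*

*2) If $\mu$ is continuous and $\mathfrak A$ is countably generated, then every extreme point is a total variation limit of chain measures.*

**Proof.** 1) Put $\rho=v-P$. Let $h$ be finitely additive with $|h(C)|\le\rho(C)$ for all $C$. Then $P\pm h$ have total mass one and lie below $v$, so they lie above $\mu\ge0$. Hence $|h(C)|\le P(C)$, and $h$ is countably additive. Therefore $P$ is extreme iff every such $h$ vanishes.

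If $P$ is extreme, Lemma 2 with $\rho_0=\rho_1=\rho$ gives the required chains. Conversely, if $A$ is a union of layers of $\Gamma$, then $1_A$ is a combination of indicators of members of $\Gamma$ with coefficients $0,\pm1$. So $|h(A)|\le\Delta_P(\Gamma)$, and the stated condition forces $h=0$.

2) Let $P$ be extreme, let $A_1,A_2,\dots$ generate $\mathfrak A$, and fix $\varepsilon>0$. By 1), choose successively finite chains $\Gamma_n$, with $m_n$ members, such that $A_n$ is a union of layers of $\Gamma_n$ and
$$\Delta_P(\Gamma_n)\le\varepsilon\,2^{-n}\prod_{j<n}(1+m_j)^{-1}.$$

Fix $n$, and start from $Q^{n+1}=P\in\Phi(\{\varnothing,X\})$. Apply Lemma 3 in the reverse order $j=n,\dots,1$. This gives $Q^j\in\Phi(\Gamma_j*\dots*\Gamma_n)$ with
$$\|Q^j-Q^{j+1}\|\le\Delta_{Q^{j+1}}(\Gamma_j)\le\Delta_P(\Gamma_j)+m_j\|Q^{j+1}-P\|.$$
Consequently,
$$\|Q^1-P\|\le\sum_{j\le n}\Delta_P(\Gamma_j)\prod_{l<j}(1+m_l)\le\varepsilon.$$

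The chains $\Gamma_1*\dots*\Gamma_n$ increase with $n$, and their union generates $\mathfrak A$. Take a setwise cluster point of the measures $Q^1$ as $n\to\infty$. It belongs to the core by continuity, equals $v$ on that union, and lies within $\varepsilon$ of $P$. ∎

**Example 3.** The limit in statement 2) is necessary, even for a continuous belief measure whose focal sets have two points. Let $Tx=x-1/x$ be Boole's transformation of $\mathbb R$. It preserves Lebesgue measure and is conservative and ergodic [1,2]. Let $\xi$ have the standard normal law $P$, and put
$$\mu(A)=\Pr(\{\xi,T\xi\}\subseteq A),\qquad v(A)=P(A\cup T^{-1}A).$$
This measure is continuous and regular, and $P\in core(\mu)$.

*The measure $P$ is extreme.* Every core element is the law of a randomized selection of $\{\xi,T\xi\}$ [3]. It therefore has the form $(1-f)P+T_*(fP)$ with $0\le f\le1$. Suppose that $P$ is the midpoint of the elements given by $f$ and $f'$. Then $\lambda=(f+f')P$ is finite, absolutely continuous and $T$-invariant.

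For a bounded set $B$, the averages $\frac1n\sum_{k<n}1_B\circ T^k$ tend to zero almost everywhere, since Lebesgue measure is infinite and ergodic. Integrating with respect to $\lambda$ gives $\lambda(B)=0$. Hence $f=f'=0$ almost everywhere.

*The measure $P$ agrees with $v$ only on trivial sets.* If $v(C)=P(C)$, then $T^{-1}C\subseteq C$ up to a null set. The set $C\setminus T^{-1}C$ is wandering, so it is null. By ergodicity, $P(C)\in\{0,1\}$.

Thus $P$ is not a chain measure. Being extreme, it is not a mixture of chain measures either. Moreover, if $(P,P_1)$ is least favorable for $\mu$ and any regular alternative, then Lemma 1 and (2) show that the likelihood ratio is constant $P$-almost everywhere.

## 5 Concluding remarks

Under the assumptions of Huber and Strassen, the description anticipated in [8] holds. The conditional measures converge, and least favorable pairs are assembled by independent measurable choices at the levels of the likelihood ratio. Chains alone do not reach every extreme point of a core. Theorem 5 shows that the exact replacement is finite chains of arbitrarily small defect.

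Our description starts from the likelihood ratio supplied by [16], and we give no algorithm for that ratio on infinite spaces. Example 2 shows that some condition beyond 2-monotonicity and the existence of a least favorable pair is needed. We do not know the weakest condition under which Theorem 2 remains true.
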